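\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mDT}{m_{\mathrm{DT}}}

\begin{document}

\title{Sparse Generalized Canonical Correlation Analysis: Phase Transitions for Exact Recovery from Perfectly Correlated Gaussian Views}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse generalized canonical correlation analysis (GCCA), as formulated by Cai et al., minimizes the total $\ell_1$ norm of the canonical vectors under the constraint that all views produce the same unit score vector. We study how many samples this nonconvex program needs in order to return the true vectors exactly. We consider one canonical component and $J$ isotropic Gaussian views with $n$ features each. The views share one variate, given by $s$-sparse canonical vectors, and are otherwise independent. This is compressed sensing in which the measurements are never observed. For views with equal sparsity and equal $\ell_1$ norm, we find the sharp threshold for local optimality at every sparsity level. If moreover $J\ge50$ and the coefficients are spread, as Gaussian and Laplace coefficients are, it is also the sharp threshold for global optimality. For arbitrary coefficients, $1+O(1/J)$ times the Donoho--Tanner sample size suffices, so many views can replace an observed response. When $1\ll s\ll n$, we determine the sharp global threshold for every fixed $J\ge2$ and all coefficients. Its largest value is $2\big(\frac{J}{J-1}\big)^2s\log(n/s)$. With sufficiently many views, one eigenvector computation and one linear program succeed arbitrarily close to the Donoho--Tanner sample size.
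\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{anonical} correlation analysis (CCA) \cite{hotelling} searches two datasets for linear combinations that agree as closely as possible. Generalized CCA (GCCA) \cite{kettenring} does the same for any number of datasets, or views. Both methods are unsupervised: the agreement between the views takes the place of a response variable.

When the features outnumber the samples, agreement alone says nothing, because every view can reproduce every score vector. Sparsity is the usual remedy \cite{witten}. For two views, Chu et al.\ \cite{chu} proposed to select an exact solution of small $\ell_1$ norm. Cai, Lv, Huo, Huang and Yang \cite{cai} gave a multiview formulation, motivated by compressed sensing, in which the common score is optimized together with the canonical vectors. Their analysis concerns the convergence of an alternating algorithm to KKT points. It leaves open whether the minimizer is the sparse structure that generated the data, how many samples are needed for this, and what is gained from additional views.

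For the supervised counterpart, basis pursuit, the sample size is known precisely. It is given by the Donoho--Tanner phase transition \cite{dt,stojnic,crpw,almt}. Results for sparse CCA are of a different kind. Minimax rates and computational barriers were obtained by Gao, Ma and Zhou \cite{gmz}, and multiview error bounds by Gao and Ma \cite{gaoma}. Laha and Mukherjee \cite{laha} studied support recovery, and Xu, Wang and Eldar \cite{xu} studied the effect of the coefficient profile. These works treat other estimators and describe orders of magnitude. Sharp thresholds are known for nontrivial correlation with the signal in ordinary CCA \cite{bg} and in multiview spiked models \cite{keup,ysl}. Noiseless GCCA without sparsity was analyzed in \cite{sorensen}. We know of no earlier sharp sample-size threshold for exact recovery by the program of \cite{cai}, even with two views.

We obtain such thresholds for one canonical component and isotropic Gaussian views that share a single, perfectly correlated variate. The contributions are as follows.
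\begin{itemize}
\item For views with equal sparsity and equal $\ell_1$ norm, we give an explicit sample size $m_J$ at which the true solution changes from not being a KKT point to being a strict local minimizer (Theorem~\ref{thm:local}). Unlike the Donoho--Tanner threshold, $m_J$ depends on the magnitudes of the coefficients.
\item If in addition the coefficients are spread and $J\ge50$, then $m_J$ is the exact phase transition of the \emph{global} minimizer. For arbitrary coefficients and $J\ge2$, the sample size needed is within a factor $1+O(1/J)$ of the supervised one (Theorem~\ref{thm:global}).
\item When $1\ll s\ll n$, we determine the global threshold for all coefficients and every fixed $J\ge2$. In the worst case, not observing the response costs exactly a factor $(J/(J-1))^2$ in samples (Theorem~\ref{thm:sparse}).
\item With at least a large constant times $1+n/m$ views, where $m$ is the sample size, a spectral step followed by a linear program works arbitrarily close to the supervised threshold (Theorem~\ref{thm:alg}).
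\end{itemize}

The proofs rest on Gordon's comparison inequality \cite{gordon85,gordon88}. Applying it to the primal and dual problems to locate a convex phase transition is well established \cite{stojnic,stojnic2,toh}, and versions for several independent matrices appear in \cite{dhifallah,akhtiamov}. Here the score vector is unknown, lies on a sphere, and can adapt to the noise of every view. After the comparison, the noise of each view is represented by one direction, and these directions are nearly orthogonal. A score vector must divide its length among them. We use this to build a lower bound at every angle from the true score.

Section~\ref{sec:review} reviews the two optimization problems. Section~\ref{sec:main} states the model, the thresholds and the algorithm. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix.

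\section{Brief review of sparse GCCA and basis pursuit}\label{sec:review}

\subsection{Sparse generalized canonical correlation analysis}
Let $X_1,\dots,X_J\in\R^{n\times m}$ be the views, with one column per sample. The program of \cite{cai} minimizes $\sum_j\|W_j\|_1$ over $W_j\in\R^{n\times\ell}$ and $Z\in\R^{m\times\ell}$, subject to $X_jX_j^TW_j=X_jZ$ and $Z^TZ=I_\ell$. In the high-dimensional case each $X_j$ has rank $m$, and the linear constraints say that $X_j^TW_j=Z$. For $\ell=1$ the program is then
\begin{equation}\label{eq:P}
\min_{v_1,\dots,v_J,\,z}\ \sum_{j=1}^J\|v_j\|_1\qquad\text{s.t.}\quad X_j^Tv_j=z\ \ (j=1,\dots,J),\quad\|z\|=1,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. We study \eqref{eq:P} for all $m$ and $n$. In our model it coincides almost surely with the program of \cite{cai} whenever $m\le n$. A feasible point is a KKT point if there are $y_j\in\R^m$ such that
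\begin{equation}\label{eq:KKT}
X_jy_j\in\partial\|v_j\|_1\ \ (j=1,\dots,J),\qquad\sum_jy_j\in\R z.
\end{equation}

\subsection{Basis pursuit}
If $z$ is given, \eqref{eq:P} splits into $J$ basis pursuit problems. With $g\sim N(0,1)$ and $\lambda\ge0$, put
\begin{equation}\label{eq:D}
\psi(\lambda)=\E(|g|-\lambda)_+^2,\qquad D(\lambda)=s(1+\lambda^2)+(n-s)\psi(\lambda),\qquad\mDT=\min_{\lambda\ge0}D(\lambda).
\end{equation}
The number $\mDT$ is the Donoho--Tanner threshold for recovering a vector with $s$ nonzero entries from Gaussian measurements \cite{dt,stojnic,almt}. When $n/s\to\infty$, it satisfies $\mDT\sim2s\log(n/s)$.

\section{Exact recovery: Model, Thresholds and Algorithm}\label{sec:main}

\subsection{Perfectly correlated Gaussian views}
Let $w_1,\dots,w_J\in\R^n$ be unit vectors and let $P_j=I-w_jw_j^T$. One observation consists of
\[
x_j=u_0w_j+P_j\epsilon_j\qquad(j=1,\dots,J),
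\]
where $u_0\sim N(0,1)$ and $\epsilon_j\sim N(0,I_n)$ are independent. Thus $w_j^Tx_j=u_0$ for every $j$. Each $x_j$ has law $N(0,I_n)$, so a single view carries no information about $w_j$. From $m$ independent observations we obtain
\begin{equation}\label{eq:model}
X_j^T=uw_j^T+G_jP_j,
\end{equation}
where $u\in\R^m$ and $G_j\in\R^{m\times n}$ have independent standard Gaussian entries. The vector $u=X_j^Tw_j$ is not observed.

Let $s<n$ be the largest number of nonzero entries among the $w_j$, and write $\kappa_j=\|w_j\|_1$ and $K=\sum_j\kappa_j$. We call $(w_1,\dots,w_J,u)/\|u\|$ the \emph{planted point}. We say that \emph{exact recovery} holds if the planted point and its negative are the only global minimizers of \eqref{eq:P}.

All theorems concern model \eqref{eq:model} with $m,s\to\infty$. The dimension $n$ and the vectors $w_j$ may vary arbitrarily along the sequence. The number $\varepsilon\in(0,1)$ is fixed, and so is $J\ge2$, except in Theorem~\ref{thm:alg}. We write w.h.p.\ for ``with probability tending to one''.

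\subsection{Thresholds at every sparsity level}
The exact formulas use the following conditions.
\begin{itemize}
\item[(A1)] Each $w_j$ has exactly $s$ nonzero entries, and $\kappa_j=\kappa+o(\sqrt s)$ for a common $\kappa\in[0,\sqrt s]$.
\item[(A2)] For each $j$, uniformly in $1\le i\le s$, the $i$ smallest nonzero magnitudes in $w_j$ sum to at most $\kappa(i/s)^2+o(\sqrt s)$.
\end{itemize}
We call the coefficients \emph{spread} when (A2) holds. This includes independent draws from any symmetric unimodal density with finite variance (Section~\ref{sec:examples}). Under (A1), define
\begin{equation}\label{eq:mJ}
m_J=\min_{\lambda\ge0}\Big\{D(\lambda)+\frac{D(\lambda)-\lambda^2\kappa^2}{J-1}\Big\}.
\end{equation}
Since $s\le D(\lambda)-\lambda^2\kappa^2\le D(\lambda)$, we have
\begin{equation}\label{eq:sandwich}
\mDT+\frac{s}{J-1}\le m_J\le\frac{J}{J-1}\,\mDT.
\end{equation}

\begin{theorem}\label{thm:local}
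Assume (A1). If $m\ge(1+\varepsilon)m_J$, then w.h.p.\ the planted point is a strict local minimizer of \eqref{eq:P}. If $m\le(1-\varepsilon)m_J$, then w.h.p.\ it is neither a KKT point nor a local minimizer.
\end{theorem}

Since \eqref{eq:P} is nonconvex, Theorem~\ref{thm:local} does not exclude better solutions far from the planted point. The next result does.

\begin{theorem}\label{thm:global}
(a) Assume (A1), (A2) and $J\ge50$. Exact recovery holds w.h.p.\ if $m\ge(1+\varepsilon)m_J$, and fails w.h.p.\ if $m\le(1-\varepsilon)m_J$.

(b) Let the $w_j$ and $J\ge2$ be arbitrary. Exact recovery holds w.h.p.\ if
\[
m\ge(1+\varepsilon)\Big[\Big(\frac{J}{J-1}\Big)^2+\frac{6}{J-1}\Big]\mDT,
\]
and fails w.h.p.\ if $m\le(1-\varepsilon)\mDT$.
\end{theorem}

As $J$ grows, the unsupervised program therefore approaches the sample size of basis pursuit with $u$ observed. By \eqref{eq:sandwich} and Theorem~\ref{thm:local}, the order $1/J$ of the excess cannot be improved when $s/n$ is bounded below.

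\noindent\textbf{Remark (stability).} In the recovery regimes of Theorem~\ref{thm:global}, the proof gives more. Let $\lambda$ be the minimizer in \eqref{eq:mJ} for (a) and in \eqref{eq:D} for (b). There is $c=c(\varepsilon)>0$ such that w.h.p.
\begin{equation}\label{eq:stable}
\mathcal F(v,z):=\sum_j\big(\lambda\|v_j\|_1+\|X_j^Tv_j-z\|\big)\ge\lambda K+c\sqrt m\sum_j\|v_j-w_j\|
\end{equation}
for all $v$ and all $z$ with $\|z\|=\|u\|$ and $\ip zu\ge0$. Suppose now that $X_j$ is replaced by $X_j+w_je_j^T$ with $\|e_j\|\le c\sqrt m/2$, so that the scores $u+e_j$ agree only approximately. This changes $\mathcal F$ by at most $\sum_j\|e_j\|(1+\|v_j-w_j\|)$. Comparing with $(w,u)$, we see that every minimizer of the perturbed $\mathcal F$ on $\|z\|=\|u\|$ satisfies, up to a common sign, $\sum_j\|v_j-w_j\|\le4\sum_j\|e_j\|/(c\sqrt m)$.

\subsection{The sparse regime for any number of views}
When $s\ll n$, the global threshold can be found without (A1) or (A2). Define the population constant
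\begin{equation}\label{eq:Gamma}
\Gamma=\sup\frac{K-\sum_j\|v_j\|_1}{\sum_j\|z_0-v_j^Tx_j\|_{L^2}}.
\end{equation}
The supremum runs over $v_j\in\R^n$ and over unit-variance linear combinations $z_0$ of the $Jn$ features, with nonzero denominator. The denominator vanishes only at $(v,z_0)=\pm(w,u_0)$, where the numerator vanishes too. The constant $\Gamma$ plays a role similar to that of the compatibility constant of the Lasso \cite{vdg}, with the response also allowed to vary.

\begin{theorem}\label{thm:sparse}
Assume $n/s\to\infty$. Exact recovery holds w.h.p.\ if $m\ge(1+\varepsilon)\,2\Gamma^2\log(n/s)$, and fails w.h.p.\ if $m\le(1-\varepsilon)\,2\Gamma^2\log(n/s)$. Moreover,
\begin{equation}\label{eq:Gbounds}
\max\Big\{\sqrt s,\ \frac{K-1}{J-1}\Big\}\le\Gamma\le\frac{J}{J-1}\sqrt s.
\end{equation}
In particular, if every $w_j$ has $s$ nonzero entries of equal magnitude, the sharp threshold is
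\[
2\Big(\frac{J}{J-1}\Big)^2s\log(n/s).
\]
\end{theorem}

\subsection{Recovery by one linear program}
With enough views, the sphere in \eqref{eq:P} can be replaced by a tangent hyperplane computed from the data. Rounding by such a linear program was used by Qu, Sun and Wright \cite{qsw} to find a sparse vector in a subspace.

\begin{algorithm}[!ht]
\caption{Anchored sparse GCCA.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Views $X_1,\dots,X_J\in\R^{n\times m}$.
\STATE Compute a unit leading eigenvector $\hat z$ of $\sum_jX_j^TX_j$.
\STATE Minimize $\sum_j\|v_j\|_1$ subject to $X_j^Tv_j=z$ for all $j$ and $\ip{\hat z}{z}=1$.
\STATE Return $(v_1,\dots,v_J,z)/\|z\|$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
There is a constant $C(\varepsilon)$ with the following property. Suppose that $m\ge(1+\varepsilon)\mDT$, $J\ge C(\varepsilon)(1+n/m)$ and $\log J=o(m)$, where $J$ may grow. Then w.h.p.\ Algorithm~\ref{alg} returns the planted point up to sign.
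\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Random coefficients}
Draw the $s$ nonzero entries of each $w_j$ independently from a symmetric unimodal density with finite variance, and then normalize. Let $Y$ have this density. By the law of large numbers, (A1) holds with $\kappa^2=\gamma s$, where $\gamma=(\E|Y|)^2/\E Y^2$. The quantile function $q$ of $|Y|$ is convex and $q(0)=0$. Hence
\[
\int_0^xq=x\int_0^1q(xy)\,dy\le x^2\int_0^1q.
\]
The empirical quantile functions converge in $L^1$, so (A2) holds as well.

If $s/n\to\varrho\in(0,1)$ and $J\ge50$, Theorem~\ref{thm:global}(a) places the phase transition of \eqref{eq:P} at
\[
\frac mn=\frac{J}{J-1}\min_{\lambda\ge0}\Big\{\varrho+\varrho\Big(1-\frac\gamma J\Big)\lambda^2+(1-\varrho)\psi(\lambda)\Big\}.
\]
Here $\gamma=1/2$ for the Laplace law, which is the prior discussed in \cite{cai}. The Gaussian law has $\gamma=2/\pi$ and the uniform law has $\gamma=3/4$.

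\subsection{A gap between local and global optimality}
When $n/s\to\infty$, Lemma~\ref{lem:psi}(iii) in the Appendix gives
\[
m_J\sim2\,\frac{Js-\kappa^2}{J-1}\log(n/s).
\]
For coefficients of equal magnitude, $\kappa^2=s$. The local threshold is then $2s\log(n/s)$ for every $J$, while the global threshold is strictly larger (Table~\ref{tab}). Between the two, the planted point is a strict local minimizer but loses to a spurious solution. That solution takes one irrelevant feature of one view as the score, and interpolates it in the other $J-1$ views. Thus (A2) cannot be dropped from Theorem~\ref{thm:global}(a) for any $J$.

\begin{table}[!ht]
\centering
\caption{Sharp thresholds for equal magnitudes when $1\ll s\ll n$, in units of $s\log(n/s)$.}\label{tab}
\begin{tabular}{c|ccccc}
\hline
Number of views & $2$ & $3$ & $4$ & $5$ & $J\to\infty$\\
\hline
Local optimality & $2$ & $2$ & $2$ & $2$ & $2$\\
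Exact recovery & $8$ & $9/2$ & $32/9$ & $25/8$ & $2$\\
\hline
\end{tabular}
\end{table}

Some lower bound on $J$ is also necessary in Theorem~\ref{thm:global}(a). For uniform coefficients, \eqref{eq:Gbounds} gives $\Gamma^2\ge(\frac34-o(1))sJ^2/(J-1)^2$. The global threshold then exceeds the local one whenever $J^2-7J+3<0$, that is, for $J\le6$. We have not optimized the constant $50$.

\section{Conclusion}\label{sec:conclusion}
For one perfectly correlated component in isotropic Gaussian views, the agreement of many views recovers sparse vectors from almost as few samples as an observed response does. We found the exact global threshold when $1\ll s\ll n$, and at every sparsity level under (A1), (A2) and $J\ge50$. At proportional sparsity with fewer views or other coefficients, we have only upper and lower bounds. Correlated features within a view and several canonical components remain open. The matrix Gordon inequality of Bosch \cite{bosch} may be useful for the latter.

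\section*{Appendix}

We first collect the probabilistic tools, then prove a general lower bound on the objective, and finally prove Theorems~\ref{thm:local}--\ref{thm:alg}.

\subsection{Probabilistic tools}
If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}\,F\le1$ and $\PP(|F-\E F|>x)\le2e^{-x^2/2}$. If also $F\ge0$, it follows that $F=(\E F^2)^{1/2}+O_P(1)$. We refer to these facts as concentration.

\begin{lemma}[Gordon \cite{gordon85}]\label{lem:gordon}
Let $(U_{ik})$ and $(U'_{ik})$ be finite centered Gaussian arrays with equal variances. Suppose that $\E U_{ik}U_{il}\le\E U'_{ik}U'_{il}$, and that $\E U_{ik}U_{i'l}\ge\E U'_{ik}U'_{i'l}$ for $i\ne i'$. Then for all constants $b_{ik}$, the variable $\min_i\max_k(U_{ik}-b_{ik})$ stochastically dominates $\min_i\max_k(U'_{ik}-b_{ik})$.
\end{lemma}

The following consequence is a feasibility version of the comparisons in \cite{toh,dhifallah,akhtiamov}. It needs no convexity.

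\begin{lemma}\label{lem:compare}
Let $J\ge1$. Let $G_j\in\R^{p\times q}$, $g_j\in\R^p$ and $h_j\in\R^q$ be independent with standard Gaussian entries, and let $T\subset(\R^q\times\R^p)^J$ be $\sigma$-compact. Then
\[
\PP\{\exists(x_j,y_j)_j\in T:\ G_jx_j=y_j\ \forall j\}\le2^J\,\PP\big\{\exists(x_j,y_j)_j\in T:\ \big\|\|x_j\|g_j-y_j\big\|\le\ip{h_j}{x_j}\ \forall j\big\}.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $T$ is compact. First let $J=1$. For $(x,y)\in T$ and a unit vector $\omega$, put
\[
U=\omega^TGx+g_0\|x\|,\qquad U'=\|x\|\ip g\omega-\ip hx,
\]
where $g_0\sim N(0,1)$ is independent. The covariance of $U$ minus that of $U'$ equals $(1-\ip\omega{\omega'})(\|x\|\|x'\|-\ip x{x'})$. This is nonnegative and vanishes when $x=x'$. Apply Lemma~\ref{lem:gordon} on finite nets with the constants $\ip\omega y$, and pass to the limit. This gives
\[
\PP\Big\{\min_T\big(\|Gx-y\|+g_0\|x\|\big)\le0\Big\}\le\PP\Big\{\min_T\big(\big\|\|x\|g-y\big\|-\ip hx\big)\le0\Big\}.
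\]
Restricting the left side to $g_0\le0$ proves the case $J=1$. In general, replace the matrices one at a time, conditioning on all other random variables. The other $J-1$ conditions are closed, so the set of eligible pairs $(x_j,y_j)$ is compact at each step.
\end{proof}

\begin{lemma}\label{lem:psi}
(i) We have $1-\psi(\lambda)\ge3\lambda/(2+3\lambda)$ and $1-\psi(\lambda)\ge\lambda^2/(1+\lambda^2)$.

(ii) The minimum in \eqref{eq:D}, and the one in \eqref{eq:mJ}, is attained at some $\lambda>0$, and there $D(\lambda)\le s(\lambda^2+3)$.

(iii) Let $L=\log(n/s)\to\infty$. Then $n\psi(\sqrt{2L})\le s$, and $n\psi(\sqrt{2\theta L})/(sL)\to\infty$ for each fixed $\theta\in(0,1)$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard Gaussian density. Then $\psi=2\int_0^\infty x^2\varphi(\lambda+x)\,dx$ and $\psi'=-2\chi$, where $\chi=2\int_0^\infty x\varphi(\lambda+x)\,dx$. The ratio $\psi/\chi$ is the mean of the density proportional to $xe^{-x^2/2-\lambda x}$ on $x>0$. It decreases in $\lambda$, so $\psi/\chi\le\sqrt{\pi/2}<4/3$. Hence $\psi\le e^{-3\lambda/2}\le(1+\frac32\lambda+\lambda^2)^{-1}$, which gives (i).

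Both objectives in (ii) are coercive and have negative derivative at $0$. At a minimizer, stationarity gives $(n-s)\chi\le\lambda s$. Integration by parts gives $2\chi=2\int_0^\infty x^2(\lambda+x)\varphi(\lambda+x)\,dx\ge\lambda\psi$. Thus $(n-s)\psi\le2s$, which gives (ii).

Part (iii) follows from $2\varphi(\lambda+2)\le\psi(\lambda)\le e^{-\lambda^2/2}$.
\end{proof}

\subsection{A lower bound on the objective}
We rescale \eqref{eq:P} so that $\|z\|=\|u\|$. The planted point becomes $(w,u)$, with objective $K$. By symmetry we consider only $\ip zu\ge0$. Write
\[
\eta=\frac1{J-1},\qquad a=\frac{\ip zu}{\|u\|^2},\qquad t=\sqrt{1-a^2},\qquad\alpha_j=\ip{v_j}{w_j},\qquad r_j=\|P_jv_j\|,
\]
and
\[
\Delta=Jt+\sum_j\|v_j-aw_j\|.
\]
Since $1-a\le t^2\le t$, we have $\Delta\ge\sum_j\|v_j-w_j\|$, and $\Delta=0$ only at $(w,u)$. Choose a set $S_j$ of size $s$ containing the support of $w_j$. Let $\sigma_j^0$ have entries $\pm1$ on $S_j$ and $0$ elsewhere, with $\ip{\sigma_j^0}{w_j}=\kappa_j$.

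Let $\mathcal B=\{\beta\in\R_+^J:\|\beta\|\le1\}$, and for $\beta\in\mathcal B$ put $\delta_j=(1-\beta_j^2)^{1/2}$. Then
\begin{equation}\label{eq:beta}
\sum_j\delta_j\ge J-1,\qquad\sum_j\beta_j\le\sqrt\eta\sum_j\delta_j.
\end{equation}
The first inequality follows from $\delta_j\ge1-\beta_j^2$. The second follows by summing $\delta_j\ge(\sum_{i\ne j}\beta_i^2)^{1/2}\ge\sqrt\eta\sum_{i\ne j}\beta_i$ over $j$. Define
\[
d_j=\big[(a-\alpha_j)^2+(r_j-t\beta_j)^2+t^2\delta_j^2\big]^{1/2},\qquad d=\sum_jd_j.
\]
We have $d_j\ge t\delta_j$ and $r_j\le\|v_j-aw_j\|\le d_j+t$. Therefore
\begin{equation}\label{eq:d}
t\le Jt/2\le d,\qquad\sum_jr_j\le3d,\qquad\Delta\le5d.
\end{equation}

\begin{lemma}\label{lem:geom}
Let $u,g_1,\dots,g_J\in\R^m$ be independent standard Gaussian vectors. W.h.p., for every $z$ as above there is $\beta\in\mathcal B$ such that, for all $v$,
\[
\sum_j\|z-\alpha_ju-r_jg_j\|\ge(1-o(1))\sqrt m\,d.
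\]
The error term is uniform in $v$ and $z$.
\end{lemma}

\begin{proof}
Let $\bar u,\bar g_1,\dots,\bar g_J$ be the Gram--Schmidt orthonormalization of these vectors, and let $\rho=\|u\|$. W.h.p.,
\begin{equation}\label{eq:GS}
\rho=(1+o(1))\sqrt m,\qquad\|g_j-\rho\bar g_j\|=o(\sqrt m).
\end{equation}
Write $z=\rho(a\bar u+t\zeta)$ with a unit vector $\zeta\perp u$, and take $\beta_j=|\ip\zeta{\bar g_j}|$. Then $\|z-\alpha_ju-r_j\rho\bar g_j\|\ge\rho d_j$. Replacing $\rho\bar g_j$ by $g_j$ costs $o(\sqrt m)\sum_jr_j$, which is $o(\sqrt m)d$ by \eqref{eq:d}.
\end{proof}

Fix $M>0$. By a \emph{pair} we mean $(p_j,R_j)$ with $R_j\ge0$ and $p_j^2+R_j^2\le M$. Given one pair for each view, put
\[
Q_j=(M-p_j^2-R_j^2)^{1/2},\qquad H=\min_{\beta\in\mathcal B}\sum_j(Q_j\delta_j-R_j\beta_j).
\]
By Cauchy--Schwarz, $\sqrt Md_j\ge p_j(a-\alpha_j)+R_j(r_j-t\beta_j)+Q_jt\delta_j$. Summing over $j$ gives
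\begin{equation}\label{eq:CS}
\sum_j(\alpha_jp_j-r_jR_j)+\sqrt M\,d\ge a\sum_jp_j+tH.
\end{equation}
For a given $\lambda>0$ we abbreviate $\psi=\psi(\lambda)$ and $D=D(\lambda)$, and set
\[
V(\xi)=\lambda^2\|\xi\|^2+n\psi+(1-\psi)\|\xi\|_1\qquad(\xi\in[-1,1]^n).
\]
Note that $V(\sigma_j^0)=D$.

\begin{lemma}\label{lem:main}
Let $\lambda>0$, $M\ge D$, $m\ge(1+\varepsilon)M$ and $c=(1-(1+\varepsilon)^{-1/2})/20$. Consider the following deterministic conditions.
\begin{itemize}
\item[(L)] The pairs $p_j=\lambda\kappa_j$, $R_j=(D-\lambda^2\kappa_j^2)^{1/2}$ satisfy $H\ge-o(\sqrt M)$.
\item[(G)] For each $a\in[0,1]$ there are pairs $(p_j,R_j)$ and vectors $\xi_j\in[-1,1]^n$ such that, uniformly in $a$,
\[
\lambda\ip{\xi_j}{w_j}=p_j+o(\sqrt M),\qquad V(\xi_j)\le p_j^2+R_j^2+o(M),\qquad a\sum_jp_j+tH\ge\lambda K-o(\sqrt M).
\]
\end{itemize}
Let $\mathcal F$ be as in \eqref{eq:stable}. If (L) holds, then w.h.p.
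\begin{align}
\mathcal F(v,z)&\ge\lambda Ka+2c\sqrt m\,\Delta&&\text{for all }(v,z),\label{eq:loc}\\
\mathcal F(v,z)&\ge\lambda K+c\sqrt m\,\Delta&&\text{for all }(v,z)\text{ with }t\le c.\label{eq:glob}
\end{align}
If (G) also holds, then w.h.p.\ \eqref{eq:glob} holds without the restriction on $t$. If $H\ge0$ in (L), then for large $m$ the probability that \eqref{eq:loc} fails is at most $e^{-c'm}$, where $c'=c'(\varepsilon,J)>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: comparison.} Condition on $u$ and introduce the residuals $e_j=X_j^Tv_j-z$ as additional variables. By \eqref{eq:model}, $G_jP_jv_j=z+e_j-\alpha_ju$. The triples $(v,z,e)$ for which $\sum_j(\lambda\|v_j\|_1+\|e_j\|)$ violates one of the claimed bounds form a $\sigma$-compact set. The auxiliary conditions of Lemma~\ref{lem:compare} imply
\[
\|e_j\|\ge\|z-\alpha_ju-r_jg_j\|-\ip{h_j}{P_jv_j}.
\]
So, at the cost of a factor $2^J$ in probability, it suffices to prove the bounds for
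\[
\mathcal F'=\sum_j\big(\lambda\|v_j\|_1-\ip{h_j}{P_jv_j}+\|z-\alpha_ju-r_jg_j\|\big).
\]

\emph{Step 2: one view.} We drop the index $j$. Let $\bar h$ be $h$ with each entry clipped to $[-\lambda,\lambda]$. For a deterministic $\xi\in[-1,1]^n$, define $\sigma_i=\lambda\xi_i+(1-|\xi_i|)\bar h_i$. Since $\|\sigma\|_\infty\le\lambda$ and $v=\alpha w+Pv$,
\begin{equation}\label{eq:oneview}
\lambda\|v\|_1-\ip h{Pv}\ge\alpha\ip\sigma w-r\|P(\sigma-h)\|.
\end{equation}
Both $\ip\sigma w$ and $\|P(\sigma-h)\|$ are $1$-Lipschitz in $h$. The first has mean $\lambda\ip\xi w$. For the second, write
\[
\sigma_i-h_i=\lambda\xi_i-\big[|\xi_i|h_i+(1-|\xi_i|)(h_i-\bar h_i)\big].
\]
The bracket is centered, and by convexity its second moment is at most $|\xi_i|+(1-|\xi_i|)\psi$. Hence $\E\|\sigma-h\|^2\le V(\xi)$. Since $\E\ip{\sigma-h}w=\lambda\ip\xi w$, we get
\begin{equation}\label{eq:second}
\E\|P(\sigma-h)\|^2\le V(\xi)-\lambda^2\ip\xi w^2.
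\end{equation}

\emph{Step 3: the local bound.} Take $\xi_j=\sigma_j^0$ and the pairs in (L). Then $\ip{\sigma_j}{w_j}=p_j$ exactly. By \eqref{eq:second} and concentration, $\|P_j(\sigma_j-h_j)\|\le R_j+o(\sqrt m)$ w.h.p. We also have $\sqrt m-\sqrt M\ge20c\sqrt m$. Combining \eqref{eq:oneview}, Lemma~\ref{lem:geom}, \eqref{eq:d} and \eqref{eq:CS} gives
\[
\mathcal F'\ge\lambda Ka+tH+(20c-o(1))\sqrt m\,d\ge\lambda Ka+10c\sqrt m\,d.
\]
As $\Delta\le5d$, this proves \eqref{eq:loc}. Since $\lambda\kappa_j\le\sqrt D\le\sqrt m$, for $t\le c$ we have $\lambda K(1-a)\le J\sqrt m\,t^2\le c\sqrt m\,\Delta$. This proves \eqref{eq:glob}.

When $H\ge0$, this step only needs the errors in \eqref{eq:GS} and in the bounds on $\|P_j(\sigma_j-h_j)\|$ to be at most $\theta\sqrt m$, for a small constant $\theta=\theta(\varepsilon,J)$. By concentration, this fails with exponentially small probability.

\emph{Step 4: the remaining angles.} The pairs in (G) lie in a disc of radius $\sqrt M$. For fixed $\theta>0$ and each $j$, choose among them a $\theta\sqrt M$-net whose size is bounded in terms of $\theta$. Apply Step 2 and concentration to the vectors $\xi_j$ attached to the net, and let $\theta\to0$ slowly. W.h.p., uniformly in $a$ and $v_j$,
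\[
\lambda\|v_j\|_1-\ip{h_j}{P_jv_j}\ge\alpha_jp_j-r_jR_j-o(\sqrt m)(|\alpha_j|+r_j).
\]
Since $|\alpha_j|\le1+d_j$, the computation in Step 3 now gives
\[
\mathcal F'\ge\lambda K+20c\sqrt m\,d-o(\sqrt m)(1+d).
\]
For $t>c$ we have $d>c$, so the right side is eventually at least $\lambda K+c\sqrt m\,\Delta$.
\end{proof}

The last lemma verifies (G) when $\xi_j$ is a multiple of $\sigma_j^0$.

\begin{lemma}\label{lem:scale}
Let $0\le\tau_j\le\sqrt A$, $\Omega\ge0$ and $a\in[0,1]$. Put $p_j=a\tau_j$ and $R_j^2=a^2(A-\tau_j^2)+\Omega^2$. If
\begin{equation}\label{eq:Mcond}
M\ge(1+\eta)^2A+(1+\eta)\Omega^2+2\sqrt{\eta(1+\eta)(\eta+t^2)A\Omega^2},
\end{equation}
then $H\ge t\sum_j\tau_j$, and hence $a\sum_jp_j+tH\ge\sum_j\tau_j$.
\end{lemma}

\begin{proof}
All $Q_j$ equal $Q=(M-a^2A-\Omega^2)^{1/2}$. Since $a^2+(1+\eta)(\eta+t^2)\le(1+\eta)^2$, condition \eqref{eq:Mcond} gives
\[
Q\ge\sqrt{(1+\eta)(\eta+t^2)A}+\sqrt\eta\,\Omega.
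\]
Use $R_j\le a(A-\tau_j^2)^{1/2}+\Omega$, then Cauchy--Schwarz twice, and then \eqref{eq:beta}:
\begin{align*}
\sum_j(t\tau_j+R_j\beta_j)&\le\sqrt A\sum_j\sqrt{t^2+a^2\beta_j^2}+\Omega\sum_j\beta_j\le\sqrt{AJ(Jt^2+a^2)}+\Omega\sum_j\beta_j\\
&=(J-1)\sqrt{(1+\eta)(\eta+t^2)A}+\Omega\sum_j\beta_j\le Q\sum_j\delta_j.\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Above the threshold.} Let $\lambda$ attain \eqref{eq:mJ}. Put $R_*^2=D-\lambda^2\kappa^2$ and $M=m_J=D+\eta R_*^2$. The pairs in (L) have $Q_j=\sqrt\eta R_*$, and by (A1) they have $R_j=R_*+o(\sqrt M)$. So (L) follows from \eqref{eq:beta}. On the feasible set $\mathcal F=\lambda\sum_j\|v_j\|_1$, and \eqref{eq:glob} gives strict local minimality.

\emph{Below the threshold.} Suppose $(w,u)$ is a local minimizer. Then it solves the linear program in which $\|z\|=\|u\|$ is replaced by $\ip zu=\|u\|^2$. Indeed, a better point of that program would give better points arbitrarily near $(w,u)$, by convexity. They have $\|z\|\ge\|u\|$, so rescaling them to the sphere does not increase the objective. Linear programming duality now yields \eqref{eq:KKT}. It therefore suffices to show that w.h.p.\ \eqref{eq:KKT} has no solution at $(w,u)$.

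We have $X_jy_j=\ip u{y_j}w_j+P_jG_j^Ty_j$. So \eqref{eq:KKT} implies
\begin{equation}\label{eq:dual}
\ip u{y_j}=\kappa_j,\qquad\sum_jy_j\in\R u,
\end{equation}
together with $G_j^Ty_j\in\partial\|w_j\|_1+\R w_j$. In particular $y_j\ne0$. Condition on $u$ and apply Lemma~\ref{lem:compare} to the matrices $G_j^T$. With independent standard Gaussian $g_j\in\R^m$ and $h_j\in\R^n$, it suffices to exclude vectors $y_j$ that satisfy \eqref{eq:dual} and
\begin{equation}\label{eq:dualaux}
\|y_j\|\,\hat R_j(1/\|y_j\|)\le\ip{g_j}{y_j},\qquad\text{where}\quad\hat R_j(\lambda)=\mathrm{dist}\big(h_j,\ \lambda\partial\|w_j\|_1+\R w_j\big).
\end{equation}

We first estimate
\[
\hat R_j(\lambda)^2=\|P_j(h_{j,S_j}-\lambda\sigma_j^0)\|^2+\sum_{i\notin S_j}(|h_{j,i}|-\lambda)_+^2.
\]
Expanding the square and using (A1), the first term is $s+\lambda^2(s-\kappa^2)+o(s)(1+\lambda^2)$ w.h.p., uniformly in $\lambda$. The second is w.h.p.\ at least $\min\{(n-s)\psi(\lambda),m_J\}-o(m_J)$, again uniformly. To see this, apply concentration to its square root at the finitely many $\lambda$ where $(n-s)\psi(\lambda)\in\{m_J/N,2m_J/N,\dots,m_J\}$. Then use monotonicity in $\lambda$ and let $N\to\infty$ slowly. The deterministic quantity
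\[
\lambda^2\kappa^2+(1+\eta)\big[s+\lambda^2(s-\kappa^2)+\min\{(n-s)\psi(\lambda),m_J\}\big]
\]
is at least $s(1+\lambda^2)$, and it is at least $m_J$ by \eqref{eq:mJ}. It thus absorbs both error terms. Hence w.h.p.
\begin{equation}\label{eq:unif}
\lambda^2\kappa_j^2+(1+\eta)\hat R_j(\lambda)^2\ge(1-o(1))m_J\qquad\text{for all }\lambda>0\text{ and all }j.
\end{equation}

Now use the orthonormal vectors of \eqref{eq:GS}. By \eqref{eq:dual}, $\sum_j\ip{\bar g_i}{y_j}=0$ for each $i$. Cauchy--Schwarz then gives $\sum_j\ip{\bar g_i}{y_j}^2\ge(1+\eta)\ip{\bar g_i}{y_i}^2$. By Bessel's inequality,
\[
\sum_j\|y_j\|^2\ge\sum_j\big[\kappa_j^2/\rho^2+(1+\eta)\ip{\bar g_j}{y_j}^2\big].
\]
Multiply by $\rho^2$, and apply \eqref{eq:GS}, \eqref{eq:dualaux} and \eqref{eq:unif}:
\[
(1+o(1))\,m\sum_j\|y_j\|^2\ge\sum_j\big[\kappa_j^2+(1+\eta)\ip{g_j}{y_j}^2\big]\ge(1-o(1))\,m_J\sum_j\|y_j\|^2.
\]
This is impossible when $m\le(1-\varepsilon)m_J$.
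\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Lemma~\ref{lem:main}, conditions (L) and (G) imply exact recovery and \eqref{eq:stable}. In both parts write
\[
A=\lambda^2s,\qquad B=(1-\psi)s,\qquad\text{so that}\quad D=A+B+n\psi.
\]
Lemma~\ref{lem:psi}(ii) gives $D-A\le3s$ for the values of $\lambda$ used below.

\emph{Part (a).} Failure below $m_J$ follows from Theorem~\ref{thm:local}. For recovery, the idea is to reduce $\xi_j$ first on the smallest entries of $w_j$. This lowers $V(\xi_j)$ at little cost in $\ip{\xi_j}{w_j}$.

Let $f:[0,1]\to[0,1]$ be nondecreasing. Let $\xi_j^f$ vanish off $S_j$, and equal $f(i/s)$ times the sign of $w_j$ at the entry with the $i$th smallest nonzero magnitude. Summation by parts with (A1) and (A2), and comparison of sums with integrals, give uniformly in $f$
\begin{equation}\label{eq:f}
\ip{\xi_j^f}{w_j}\ge\kappa\int_0^12xf(x)\,dx-o(\sqrt s),\qquad\|\xi_j^f\|^2=s\int_0^1f^2+O(1),\qquad\|\xi_j^f\|_1=s\int_0^1f+O(1).
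\end{equation}
Taking $f(x)=x$ and using $\ip{\xi_j^f}{w_j}\le\|\xi_j^f\|$ shows that $\kappa^2\le(\frac34+o(1))s$. Changing $\kappa$ by $o(\sqrt s)$ preserves (A1) and (A2) and changes $m_J$ by a factor $1+o(1)$. After slightly decreasing $\varepsilon$, we may therefore assume $\kappa^2\le\frac34s$.

Take $\lambda$, $R_*$ and $M=D+\eta R_*^2$ as in the proof of Theorem~\ref{thm:local}, so that (L) holds. Put $\tau=\lambda\kappa$. Then $\tau^2\le\frac34A$ and $R_*^2=D-\tau^2$.

Given $a\in[0,1]$, take $f(x)=\min\{1,x/b\}$, with $b\in[0,\infty]$ chosen so that $\int_0^12xf=a$. The endpoints $b=0$ and $b=\infty$ stand for $f\equiv1$ and $f\equiv0$. We claim that
\begin{equation}\label{eq:ramp}
1-\int f^2\ge\tfrac34t^2+\tfrac14t,\qquad1-\int f\ge\tfrac35t.
\end{equation}
If $b\le1$, then $a=1-b^2/3$, $\int f^2=1-2b/3$ and $\int f=1-b/2$. Here $t^2=2b^2/3-b^4/9$, so $t\le\sqrt{2/3}\,b$ and $\frac35t\le b/2$. Also
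\[
\tfrac23b-\tfrac34t^2=b\big(\tfrac23-\tfrac b2+\tfrac{b^3}{12}\big)\ge\tfrac b4\ge\tfrac t4.
\]
If $b\ge1$, then $\int f^2=\frac34a^2$ and $\int f=\frac34a$. The claim follows from $1-\frac34a^2=\frac14+\frac34t^2$ and $\frac34a+\frac35t\le1$. This proves \eqref{eq:ramp}.

Use the same pair for every view, defined by
\[
p=a\tau,\qquad p^2+R^2=A\int f^2+B\int f+n\psi=:D-\Theta.
\]
This defines a real $R\ge0$, because $a^2\le\frac43\int f^2$ by Cauchy--Schwarz. Take $\xi_j=\xi_j^f$, scaled down if necessary so that $\lambda\ip{\xi_j}{w_j}\le p$. Scaling down does not increase $V$, so \eqref{eq:f} gives the first two requirements of (G). By \eqref{eq:ramp},
\begin{equation}\label{eq:Theta}
\Theta\ge\tau^2t^2+t\big(\tfrac14A+\tfrac35B\big).
\end{equation}
Moreover $R^2=R_*^2+\tau^2t^2-\Theta\le R_*^2$ and $Q^2=\eta R_*^2+\Theta$. We will show that
\begin{equation}\label{eq:goal}
Q\ge\sqrt\eta\,R+(1+\eta)\tau t.
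\end{equation}
Then \eqref{eq:beta} gives $H\ge(J-1)(1+\eta)\tau t=J\tau t$. Consequently $aJp+tH\ge J\tau=\lambda K+o(\sqrt M)$, which completes (G).

Since $Q^2-\eta R^2=(1+\eta)\Theta-\eta\tau^2t^2$, squaring shows that \eqref{eq:goal} follows from
\[
\Theta\ge(1+2\eta)\tau^2t^2+2\sqrt\eta\,R\tau t.
\]
By \eqref{eq:Theta}, it is enough to prove
\begin{equation}\label{eq:goal2}
\tfrac14A+\tfrac35B\ge2\eta\tau^2+2\sqrt\eta\,R_*\tau.
\end{equation}
We have
\[
R_*^2\tau^2=(A-\tau^2)\tau^2+(D-A)\tau^2\le\tfrac14A^2+\tfrac94sA=\tfrac14s^2\lambda^2(\lambda^2+9).
\]
Divide \eqref{eq:goal2} by $s\lambda$, and use Lemma~\ref{lem:psi}(i), $\eta\le1/49$ and $\frac14-\frac32\eta>0.219$. It remains to check that
\[
0.219\,\lambda+\frac{0.6}{\lambda+2/3}\ge\frac{\sqrt{\lambda^2+9}}{7}.
\]
For $\lambda\ge2.6$, the right side is at most $0.219\,\lambda$. For $\lambda\le2.6$, it is less than $0.57$. The left side is always at least $2\sqrt{0.219\cdot0.6}-0.146>0.57$, by the arithmetic--geometric mean inequality. This proves (a).

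\emph{Part (b).} Let $\lambda$ minimize $D$, and put $M=((1+\eta)^2+6\eta)D$. For $a\in[0,1]$ take $\xi_j=a\sigma_j^0$, $\tau_j=\lambda\kappa_j$ and $\Omega^2=n\psi+aB$. The pairs of Lemma~\ref{lem:scale} satisfy $p_j=\lambda\ip{\xi_j}{w_j}$ and $p_j^2+R_j^2=V(\xi_j)$. So \eqref{eq:Mcond} implies (G), and its case $a=1$ implies (L).

Lemma~\ref{lem:psi}(i) and $D\ge s(1+\lambda^2)$ give $BD\ge sA$. Hence $A\Omega^2\le3sA\le3BD$. The last term of \eqref{eq:Mcond} is therefore at most
\[
\tfrac12(1+\eta)(\eta+t^2)B+6\eta D.
\]
Also $\Omega^2=D-A-(1-a)B\le D-A-\frac12t^2B$. The right side of \eqref{eq:Mcond} is thus at most
\[
(1+\eta)^2A+(1+\eta)\big(D-A+\tfrac12\eta B\big)+6\eta D\le M,
\]
where we used $B\le D-A$. This proves recovery.

For failure, choose a view $j$ with exactly $s$ nonzero entries and set $\kappa=\kappa_j$. Repeat the second half of the proof of Theorem~\ref{thm:local} for this view alone, discarding the condition on $\sum_jy_j$. Estimate \eqref{eq:unif} holds with $\eta$ replaced by $0$ and $m_J$ by $\mDT$. Bessel's inequality then gives
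\[
(1+o(1))m\|y_j\|^2\ge\kappa_j^2+\ip{g_j}{y_j}^2\ge(1-o(1))\mDT\|y_j\|^2,
\]
which is impossible when $m\le(1-\varepsilon)\mDT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
\emph{Bounds on $\Gamma$.} Take $z_0=u_0$ and $v=w$, except that $v_j=w_j-\theta\sigma_j^0$ in one view with $s$ nonzero entries. For small $\theta>0$, the ratio in \eqref{eq:Gamma} equals $\sqrt s$. Next let $z_0$ be a feature of the first view outside $S_1$, let $v_1$ be the corresponding coordinate vector, and let the other $v_j$ vanish. The ratio is then $(K-1)/(J-1)$.

For the upper bound, write any eligible $z_0$ as $au_0+t\sum_j\beta_jq_j^Tx_j$, with unit vectors $q_j\perp w_j$, $\beta\in\mathcal B$ and $\|\beta\|=1$. By symmetry assume $a\ge0$. Then
\begin{equation}\label{eq:pop}
\|z_0-v_j^Tx_j\|_{L^2}^2=(a-\alpha_j)^2+\|t\beta_jq_j-P_jv_j\|^2+t^2\delta_j^2\ge d_j^2.
\end{equation}
Also $\|v_j\|_1\ge a\ip{\sigma_j^0}{v_j}\ge\alpha_jp_j-r_jR_j$, where $p_j=a\kappa_j$ and $R_j=a(s-\kappa_j^2)^{1/2}$. Apply \eqref{eq:CS} and Lemma~\ref{lem:scale} with $A=s$, $\tau_j=\kappa_j$, $\Omega=0$ and $M=(1+\eta)^2s$. This gives $\sum_j\|v_j\|_1+(1+\eta)\sqrt s\,d\ge K$, and \eqref{eq:Gbounds} follows. For equal magnitudes $K=J\sqrt s$, so the two sides of \eqref{eq:Gbounds} agree asymptotically.

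\emph{Above the threshold.} Let $L=\log(n/s)$ and $\lambda=\sqrt{2L}$. The points $(v,z)\ne(w,u)$ with $a\ge0$ and $\sum_j\|v_j\|_1\le K$ form a $\sigma$-compact set. By Lemma~\ref{lem:compare}, it suffices to show that w.h.p.\ none of them satisfies
\[
\|z-\alpha_ju-r_jg_j\|\le\ip{h_j}{P_jv_j}\qquad(j=1,\dots,J).
\]
Let $v_j'$ be the restriction of $v_j$ to the complement of $S_j$, where it agrees with $P_jv_j$. Write $h_j$ as its clipped version $\bar h_j$ restricted to that complement, plus a remainder. The expected squared norm of the remainder is at most $s+n\psi(\lambda)\le2s=o(m)$. Hence w.h.p.\ $\ip{h_j}{P_jv_j}\le\lambda\|v_j'\|_1+o(\sqrt m)r_j$ for all $v_j$. Lemma~\ref{lem:geom} and \eqref{eq:d} give
\begin{equation}\label{eq:sp1}
(1-o(1))\sqrt m\,d\le\lambda\sum_j\|v_j'\|_1.
\end{equation}

We now build a competitor in \eqref{eq:Gamma}. Let $\tilde v_j$ agree with $v_j$ on $S_j$, have one entry equal to $\|v_j'\|$ outside $S_j$, and vanish elsewhere. It has the same $\alpha_j$ and $r_j$ as $v_j$, and
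\[
\|\tilde v_j\|_1\le\|v_j\|_1-\|v_j'\|_1+r_j.
\]
Write $\tilde v_j^Tx_j=\alpha_ju_0+r_j\nu_j$, where $u_0,\nu_1,\dots,\nu_J$ are orthonormal linear combinations of the features. Choose one more such combination $\nu_0$, of unit variance and orthogonal to these. Put
\[
z_0=au_0+t\sum_{j=1}^J\beta_j\nu_j+t(1-\|\beta\|^2)^{1/2}\nu_0.
\]
Then $\|z_0\|_{L^2}=1$ and $\|z_0-\tilde v_j^Tx_j\|_{L^2}=d_j$, so $K\le\sum_j\|\tilde v_j\|_1+\Gamma d$. Together with $\sum_j\|v_j\|_1\le K$ and \eqref{eq:d}, this gives $\sum_j\|v_j'\|_1\le(\Gamma+3)d$. Since $\Gamma\to\infty$ and $m\ge(1+\varepsilon)\lambda^2\Gamma^2$, inequality \eqref{eq:sp1} forces $d=0$. Then $\Delta=0$ and $(v,z)=(w,u)$, a contradiction.

\emph{Below the threshold.} Now $m\le8sL$ by \eqref{eq:Gbounds}. Put $\lambda=\sqrt{2(1-\varepsilon/2)L}$. Each $X_j$ is a standard Gaussian matrix. Lemma~\ref{lem:compare} with one matrix gives, for standard Gaussian $h\in\R^n$ and $g\in\R^m$,
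\[
\PP\{\exists y:\ \|y\|=1,\ \|X_jy\|_\infty\le\lambda\}\le2\,\PP\{\mathrm{dist}(h,[-\lambda,\lambda]^n)\le\|g\|\}.
\]
The right side tends to zero by concentration and Lemma~\ref{lem:psi}(iii). By duality, w.h.p.\ for all $j$,
\begin{equation}\label{eq:quot}
\min\{\|v\|_1:X_j^Tv=e\}\le\|e\|/\lambda\qquad\text{for all }e\in\R^m.
\end{equation}
This is the $\ell_1$ quotient property \cite{woj}; see \cite{wdy} for finer estimates of the same interpolation cost.

Choose a deterministic $(v,z_0)$ in \eqref{eq:Gamma}, with denominator $d_*>0$, such that $K-\sum_j\|v_j\|_1\ge(1-o(1))\Gamma d_*$. By \eqref{eq:pop} and \eqref{eq:d}, $t\le d_*$. Let $z\in\R^m$ contain the $m$ sample values of $z_0$. The span of $u_0$, $z_0$ and the $v_j^Tx_j$ has dimension at most $J+2$. On this span, empirical inner products divided by $m$ differ from population ones by $o(1)$ times the product of the norms, w.h.p. Since $z_0-u_0$ and $z_0+u_0$ are orthogonal and the product of their norms is $2t$, we obtain
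\[
\sum_j\|z-X_j^Tv_j\|\le(1+o(1))\sqrt m\,d_*,\qquad\big|\|z\|^2-\|u\|^2\big|\le o(m)\,t.
\]
Correct each $v_j$ by \eqref{eq:quot} so that $X_j^Tv_j=z$. As $\sqrt m/\lambda\le\Gamma\sqrt{(1-\varepsilon)/(1-\varepsilon/2)}$, the corrected vectors have total $\ell_1$ norm at most $K-c_1\Gamma d_*$, for some $c_1=c_1(\varepsilon)>0$. Rescaling by $\|u\|/\|z\|=1+o(1)t$ makes them feasible. It adds at most $o(1)Kd_*$ to the objective, and $K\le J\sqrt s\le J\Gamma$. The resulting objective is less than $K$, so exact recovery fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Choose $J_1=J_1(\varepsilon)$ with $J_1/(J_1-1)\le\sqrt{1+\varepsilon}$, and require $C(\varepsilon)\ge J_1$. Divide the views into groups of sizes between $J_1$ and $2J_1$. Let $\lambda$ minimize $D$. For a group of size $J'$, put $M=DJ'/(J'-1)$, so that $m\ge\sqrt{1+\varepsilon}\,M$. The pairs in (L) have $Q_j^2=D/(J'-1)$ and $R_j^2\le D$, so $H\ge0$ by \eqref{eq:beta}.

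By the last assertion of Lemma~\ref{lem:main} and $\log J=o(m)$, inequality \eqref{eq:loc} holds w.h.p.\ in all groups at once, with $c$ depending only on $\varepsilon$. Sum over the groups, and use homogeneity and symmetry. For every nonzero $z=a'u+z^\perp$ with $z^\perp\perp u$, and all $v_j$ with $X_j^Tv_j=z$, we get
\begin{equation}\label{eq:hom}
\lambda\sum_j\|v_j\|_1\ge\lambda K|a'|+2c\sqrt m\Big(Jt'+\sum_j\|v_j-a'w_j\|\Big),\qquad t'=\|z^\perp\|/\|u\|.
\end{equation}

By \eqref{eq:model}, $\sum_jX_j^TX_j=Juu^T+GG^T$, where $G$ is an $m\times N$ standard Gaussian matrix and $N=J(n-1)$. W.h.p.\ $\|GG^T-NI\|_{\mathrm{op}}\le C_0(\sqrt{Nm}+m)$ for an absolute constant $C_0$ \cite[Ch.~4]{vershynin}. Let $\vartheta$ be the angle between the lines spanned by $\hat z$ and $u$. The Davis--Kahan inequality \cite[Ch.~4]{vershynin} gives, w.h.p.,
\[
\sin\vartheta\le\frac{2\|GG^T-NI\|_{\mathrm{op}}}{J\|u\|^2}\le3C_0\Big(\sqrt{\frac n{Jm}}+\frac1J\Big).
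\]
For $C(\varepsilon)$ large enough, $\tan\vartheta\le c$.

Rescale the linear program so that its last constraint reads $\ip{\hat z}z=\ip{\hat z}u$. Then $(w,u)$ is feasible, and every feasible point has $|a'-1|\le t'\tan\vartheta\le ct'$. Since $\lambda K\le J\sqrt m$, inequality \eqref{eq:hom} yields
\[
\lambda\sum_j\|v_j\|_1\ge\lambda K+c\sqrt m\Big(Jt'+\sum_j\|v_j-a'w_j\|\Big).
\]
Hence $(w,u)$ is the unique minimizer.
\end{proof}

\begin{thebibliography}{99}
\bibitem{hotelling} H. Hotelling, ``Relations between two sets of variates,'' \emph{Biometrika}, vol. 28, 1936.
\bibitem{kettenring} J. R. Kettenring, ``Canonical analysis of several sets of variables,'' \emph{Biometrika}, vol. 58, 1971.
\bibitem{witten} D. M. Witten, R. Tibshirani, and T. Hastie, ``A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis,'' \emph{Biostatistics}, vol. 10, 2009.
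\bibitem{chu} D. Chu, L.-Z. Liao, M. K. Ng, and X. Zhang, ``Sparse canonical correlation analysis: New formulation and algorithm,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 35, 2013.
\bibitem{cai} J. Cai, K. Lv, J. Huo, X. Huang, and J. Yang, ``Sparse generalized canonical correlation analysis: Distributed alternating iteration based approach,'' arXiv preprint, April 2020.
\bibitem{dt} D. L. Donoho and J. Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol. 22, 2009.
\bibitem{stojnic} M. Stojnic, ``Various thresholds for $\ell_1$-optimization in compressed sensing,'' arXiv:0907.3666, 2009.
\bibitem{crpw} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{almt} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol. 3, 2014.
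\bibitem{gmz} C. Gao, Z. Ma, and H. H. Zhou, ``Sparse CCA: Adaptive estimation and computational barriers,'' \emph{Ann. Statist.}, vol. 45, 2017.
\bibitem{gaoma} S. Gao and Z. Ma, ``Sparse GCA and thresholded gradient descent,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{laha} N. Laha and R. Mukherjee, ``On support recovery with sparse CCA: Information theoretic and computational limits,'' arXiv:2108.06463, 2021.
\bibitem{xu} M. Xu, J. Wang, and Y. C. Eldar, ``Beyond the flat-spike: Adaptive sparse CCA for decaying and unbalanced signals,'' arXiv:2604.16435, 2026.
\bibitem{bg} A. Bykhovskaya and V. Gorin, ``High-dimensional canonical correlation analysis,'' arXiv:2306.16393, 2023.
\bibitem{keup} C. Keup and L. Zdeborov\'a, ``Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions,'' arXiv:2407.03522, 2024.
\bibitem{ysl} X. Yang, S. Sen, and Y. M. Lu, ``Sharp spectral thresholds for multi-view spiked Wigner models,'' arXiv:2605.19894, 2026.
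\bibitem{sorensen} M. S{\o}rensen, C. I. Kanatsoulis, and N. D. Sidiropoulos, ``Generalized canonical correlation analysis: A subspace intersection approach,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021.
\bibitem{gordon85} Y. Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol. 50, 1985.
\bibitem{gordon88} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.
\bibitem{stojnic2} M. Stojnic, ``Upper-bounding $\ell_1$-optimization weak thresholds,'' arXiv preprint, 2013.
\bibitem{toh} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. COLT}, 2015.
\bibitem{dhifallah} O. Dhifallah and Y. M. Lu, ``On the inherent regularization effects of noise injection during training,'' in \emph{Proc. ICML}, 2021.
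\bibitem{akhtiamov} D. Akhtiamov, D. Bosch, R. Ghane, N. K. Varma, and B. Hassibi, ``A novel Gaussian min-max theorem and its applications,'' arXiv:2402.07356, 2024.
\bibitem{vdg} S. van de Geer and P. B\"uhlmann, ``On the conditions used to prove oracle results for the Lasso,'' \emph{Electron. J. Stat.}, vol. 3, 2009.
\bibitem{qsw} Q. Qu, J. Sun, and J. Wright, ``Finding a sparse vector in a subspace: Linear sparsity using alternating directions,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{bosch} D. Bosch, ``A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures,'' arXiv:2612.20278, 2026.
\bibitem{woj} P. Wojtaszczyk, ``Stability and instance optimality for Gaussian measurements in compressed sensing,'' \emph{Found. Comput. Math.}, vol. 10, 2010.
\bibitem{wdy} G. Wang, K. Donhauser, and F. Yang, ``Tight bounds for minimum $\ell_1$-norm interpolation of noisy data,'' arXiv:2111.05987, 2021.
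\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
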